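# When does sample correlation identify dense effects under latent confounding?

Claude

*Autonomous unpublished manuscript*

**Summary.** Corrections for latent factors in high dimensional biological data typically assume that the effects of interest are sparse, vanish on known control units, or are orthogonal to the factor loadings. We show that correlation between samples can replace these assumptions, provided each sample's covariate is independent of the other samples' confounders given its own. Under a rank condition on the loadings and an overlap condition, we characterize the confounder distributions under which the effects of every such continuous covariate are identified. For Gaussian confounders with a common variance, the characterization also covers discrete covariates. It holds generically in variance component designs exactly when there are at least three components and more confounders than covariates. For a single covariate measured on independent families of bounded size, we give an asymptotically normal root-$n$ estimator whose error does not depend on the effects. It requires estimable factors, an eigenvector separation condition and either of two linearity conditions. In Gaussian models and with a suitable choice of moments, its asymptotic variance attains the local minimax bound. That bound is the variance with observed confounders plus one explicit term.

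**Keywords:** Latent factors, confounding, identifiability, correlation, twin studies, dense effects

## 1. Introduction

Gene expression and DNA methylation are affected by unrecorded variables, such as cell composition, that may also be related to the covariate of interest. Factor analysis recovers the part of these variables that is orthogonal to the covariate, but not the part that is parallel to it. With independent samples and no further restriction, the effects are therefore determined only up to a linear combination of the factor loadings.

The usual remedies restrict the effects. One assumes known null units (Gagnon-Bartsch and Speed, 2012), sparsity (Wang et al., 2017; Zhou et al., 2024) or orthogonality to the loadings (Bing et al., 2022). The alternative is to report bounds (Zheng et al., 2024).

McKennan and Nicolae (2018) extended latent factor correction to correlated samples, and McKennan (2020) developed the accompanying factor analysis. Correlation is an obstacle in both papers. The inference theory of the first requires the fraction of non-zero effects to be $o(n^{-1/2})$ even when the factors are as strong as possible, where $n$ is the number of samples. Its simulations use a fraction of 20%. Our goal is to determine when the correlation itself makes assumptions on the effects unnecessary.

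As motivation, consider a study of smoking and methylation in monozygotic and dizygotic twins, such as that of Li et al. (2018). Suppose latent factors influence whether a person smokes. Her co-twin's factors then predict her smoking. If they do so only because they resemble her own factors, they have no predictive value once her own are known. An incorrect adjustment mixes a multiple of smoking status into the factors, and this will usually destroy the conditional independence. We turn this observation into three results.

1. **Identification.** Under this conditional independence, overlap and a rank condition, Theorem 1 gives a necessary and sufficient condition for the effects of every continuous covariate to be identified. The condition involves only the distribution of the confounders, and no parametric model is placed on the covariate or the confounders. A related sufficient condition covers discrete covariates.
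2. **Estimation.** Theorem 2 gives root-$n$ inference for one covariate, uniformly over all values of the effects. It assumes independent families, the growth conditions of McKennan and Nicolae (2018) and a separation condition. It also requires one of two regressions to be linear, but we need not know which.
3. **Efficiency.** Theorem 3 gives the exact asymptotic cost of leaving the effects unrestricted in Gaussian models.

These results trade sparsity for an assumption on how the covariate arises. They therefore do not contain the results of McKennan and Nicolae (2018).

Several earlier ideas are close to ours. Direction of causation models (Heath et al., 1993) and ICE FALCON (Li et al., 2020) use cross-twin associations to orient the relationship between two traits. Separating sources by their differing covariances is the basis of second order blind identification (Belouchrani et al., 1997) and of identification through heteroscedasticity (Rigobon, 2003; Zou et al., 2026). Our pilot estimator uses this principle, and our information calculation follows those for source separation (Pham and Garat, 1997; Lahat et al., 2012).

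Restrictions resembling our conditional independence are used with a scalar confounder in spatial statistics (Schnell and Papadogeorgou, 2020) and in panel models, where Ackerberg et al. (2023) show that the moment equations have spurious solutions. Other routes to identification use non-Gaussianity (Hoyer et al., 2008), Markov dynamics over several periods (Hu and Shum, 2012) or limits on interference (Wu and Franks, 2025). What is new here, to our knowledge, is that a multivariate confounder can exclude all spurious solutions for all covariate mechanisms at once, together with the exact condition for this and the resulting high dimensional inference.

Section 2 gives the model, Section 3 states the results and Section 4 applies them to twin designs. All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Basic notation

For a matrix $M$, let $P_M$ and $P_M^\perp$ be the orthogonal projections onto $\operatorname{im}(M)$ and its complement, and let the columns of $Q_M$ be an orthonormal basis of that complement. The same notation applies to subspaces. We write $M_{-i}$ for $M$ without its $i$th row, $\|\cdot\|$ for the Euclidean or operator norm, and $\oplus$ for a block diagonal sum. Stochastic orders of matrices refer to their norms.

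### 2.2. A model for the data and the covariate of interest

We observe covariates $X\in\mathbb R^{n\times d}$ and responses $y_g\in\mathbb R^n$ at $p$ units. The factors $C\in\mathbb R^{n\times K}$, $K\ge1$, are unobserved. As in McKennan and Nicolae (2018),

$$y_g=X\beta_g+C\ell_g+e_g,\qquad e_g\sim N(0,V_g),\qquad V_g=\sum_{j=1}^b v_{gj}B_j, \tag{1}$$

where the symmetric matrices $B_j$ are known. In matrix form, $Y=\beta X^T+LC^T+E$. The $e_g$ are independent of each other and of $(X,C)$.

We treat $F=[X\ C]$ as random with mean zero, and assume $\mathbb E(F^TF)$ is finite and non-singular. Binary covariates are centered, and we omit observed nuisance covariates. The rows of $X$ and $C$ are denoted by $x_i$ and $c_i$.

**Assumption 1.** For every $i$, $x_i$ is independent of $C_{-i}$ given $c_i$.

The assumption is automatic when the pairs $(x_i,c_i)$ are independent. More generally, it holds whenever $x_i=f_i(c_i,\zeta_i)$ with $(\zeta_1,\dots,\zeta_n)$ independent of $C$. The functions $f_i$ and the dependence among the $\zeta_i$ are arbitrary, so the covariate may have genetic and familial causes of its own.

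The covariate may also act on the factors. If the factors that drive $Y$ are $C+X\Upsilon$ and the direct effect is $\beta^{\rm dir}$, then (1) holds with $\beta=\beta^{\rm dir}+L\Upsilon^T$. Thus $\beta$ is the total effect, including any part mediated by the factors.

The *identified set* consists of the values of $\beta$ in all models of this form that have $K$ factors, satisfy Assumption 1 and give the same distribution for $(X,Y)$. We say $\beta$ is *identified* if this set is a single point.

## 3. Identifying and estimating the effects

### 3.1. A necessary and sufficient condition for identification

Here $n$ and $p$ are fixed, and the structure of $V_g$ in (1) is not needed. The next assumption is placed on the true model only, and not on its competitors.

**Assumption 2.**

(a) After deleting any one row of $L$, there remain two disjoint sets of rows of rank $K$.

(b) Each $(c_i,x_i)$ has a positive density with respect to $\mathrm{Leb}\otimes\nu_i$, where $\nu_i$ is a probability measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane.

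Item (a) is the condition of Anderson and Rubin (1956), and (b) is overlap. We call a covariate *admissible* if it satisfies Assumptions 1 and 2(b). We call it *continuous* if each $\nu_i$ has the same null sets as Lebesgue measure.

**Lemma 1.** *Under Assumptions 1 and 2(a), the identified set is*

$$\{\beta-L\Theta^T:\ \Theta\in\mathbb R^{d\times K},\ (X,\,C+X\Theta)\text{ satisfies Assumption 1}\}.$$

With independent samples every $\Theta$ qualifies, which is the familiar ambiguity. To describe what changes under dependence, fix a subspace $T\subseteq\mathbb R^K$. Let $\mu_i(c)$ be the conditional law of $C_{-i}P_T^\perp$ given $c_i=c$, and let

$$H_i(T)=\{a\in T:\ \mu_i(c+a)=\mu_i(c)\text{ for almost every }c\}.$$

We call $T$ *silent* if $H_i(T)=T$ for all $i$, and *periodic* if $H_i(T)$ spans $T$ for all $i$. By Fubini's theorem, $T$ is silent exactly when each $\mu_i(c)$ is almost everywhere a function of $P_T^\perp c$. In words, a sample's coordinates along $T$ add no information about the other samples' remaining coordinates. The whole space $\mathbb R^K$ is always silent.

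**Theorem 1.** *Fix a distribution for $C$ under which each $c_i$ has a positive density. Fix any $L$ satisfying Assumption 2(a), and any $\beta$ and $V_1,\dots,V_p$.*

*(a) $\beta$ is identified for every admissible continuous covariate if and only if no subspace $T$ with $1\le\dim T\le d$ is silent.*

*(b) If no such subspace is periodic, then $\beta$ is identified for every admissible covariate, continuous or not.*

An incorrect adjustment moves the factors along $T=\operatorname{im}(\Theta^T)$ and leaves their remaining coordinates alone. Those coordinates in the other samples must then be predicted equally well by $c_i$ and by $c_i+\Theta^Tx_i$. Under overlap, this forces the prediction to be invariant to shifts in $T$. For Gaussian confounders the condition reduces to linear algebra.

**Corollary 1.** *Suppose Assumption 2(a) holds and $C$ is Gaussian with $\operatorname{Var}(c_i)=I_K$ for all $i$. Let $R_{i'i}=\operatorname{Cov}(c_{i'},c_i)$.*

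*(a) $\beta$ is identified for every admissible covariate if and only if the matrices $R_{i'i}$ have no common invariant subspace of dimension between $1$ and $d$.*

*(b) Suppose $R_{i'i}=\sum_j(B_j)_{i'i}\Psi_j$, where $B_1=I_n$, the matrices $B_2,\dots,B_b$ are linearly independent with zero diagonals, and the $\Psi_j$ are symmetric. If $b\ge3$ and $K>d$, the condition in (a) holds for almost every $(\Psi_2,\dots,\Psi_b)$. If $b\le2$ or $K\le d$, it never holds.*

Additional confounders can therefore help. One confounder never guarantees identification, but two generically do for a single covariate in a design with three components.

Much can be learned even when the condition fails. Let $d=1$, and suppose all the $(x_i,c_i)$ have the same covariance matrix. We can then normalize $C$ and write

$$X=C\omega+\sigma\eta,\qquad w_i=(\eta_i,c_i^T)^T,\qquad \operatorname{Var}(w_i)=I_{K+1},\qquad\sigma>0. \tag{2}$$

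This is a linear projection, and does not assume that the covariate is generated linearly.

**Proposition 1.** *Suppose (2) and Assumptions 1 and 2(a) hold, and $(X,C)$ is Gaussian. The identified set consists of the points*

$$\beta+\frac{Lz}{\sigma u_0+\omega^Tz},$$

*where $u=(u_0,z^T)^T$ ranges over the common eigenvectors of the matrices $\operatorname{Cov}(\eta_{i'},\eta_i)\oplus R_{i'i}$ for which the denominator is non-zero.*

The truth corresponds to $z=0$. A common unit eigenvector $z$ of the $R_{i'i}$ produces a continuum of alternatives if $Cz$ has the same correlations across samples as $\eta$. Otherwise it produces at most one alternative, in which the covariate's unexplained variance is $(\omega^Tz)^2$. For $K=1$, this is the analogue of the spurious solution of Ackerberg et al. (2023).

### 3.2. Estimating the confounders without assumptions on the effects

From now on $d=1$ and (2) holds. We label the unit under study $g=0$ and estimate $C$ from the other units, which form the rows $1,\dots,p$ of $Y$ and $L$. Any unit can serve as unit $0$. Limits are taken as $n\to\infty$, and $\kappa$ is a constant.

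**Assumption 3.**

(a) $K$ and $b$ are fixed, and a fixed bound $K_{\max}\ge K$ is known.

(b) $\|B_j\|\le\kappa$, $n^{-1}\operatorname{tr}(B_jB_k)=1\{j=k\}$, $\kappa^{-1}I_n\preceq V_g\preceq\kappa I_n$ for all $g$, and $\|\ell_0\|\le\kappa$.

(c) The smallest eigenvalue $\gamma$ of $np^{-1}L^TL$ is at least $\kappa^{-1}$. Further, $n/p\to0$ and $n^{3/2}/(p\gamma)\to0$.

Orthonormality in (b) is a choice of basis. The growth conditions in (c) are those of McKennan and Nicolae (2018). We do not need their conditions on the gaps between and ratios of the eigenvalues.

The analyst chooses a fixed number of $n\times n$ matrices $A_1=I_n,A_2,\dots,A_q$ that link related samples. Define

$$\alpha_{r,n}=n^{-1}\mathbb E(\eta^TA_r\eta),\qquad \Phi_{r,n}=n^{-1}\mathbb E(C^TA_rC),\qquad \xi_r=n^{-1}C^TA_r\eta,$$

and stack the $\xi_r$ into $\xi\in\mathbb R^{qK}$.

**Assumption 4.**

(a) The samples fall into known families of size at most $\kappa$, and the $w_i$ are independent across families. Further, $\mathbb E\|w_i\|^6\le\kappa$, and $\sigma$ and $\omega$ do not depend on $n$.

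(b) Each $A_r$ is block diagonal by family, with $\|A_r\|\le\kappa$. Further, $\alpha_{r,n}\to\alpha_r$, $\Phi_{r,n}\to\Phi_r$ and $\Sigma_n=\operatorname{Var}(n^{1/2}\xi)\to\Sigma\succ0$.

(c) Either $\mathbb E(x_i\mid c_i)$ is linear in $c_i$ for all $i$, or $\mathbb E(c_{i'}\mid c_i)$ is linear in $c_i$ for all $i,i'$.

The second option in (c) is a linear design condition in the spirit of Li and Duan (1989). It holds for Gaussian confounders however the covariate is generated.

**Lemma 2.** *Under (2) and Assumptions 1 and 4(c), $\mathbb E(c_{i'}\eta_i)=0$ for all $i,i'$.*

Lemma 2 implies that $\eta$ is approximately a common eigenvector of the $A_r$ after they are compressed to $\operatorname{im}[X\ C]$. Factor analysis recovers that space whatever $\beta$ is. The last assumption distinguishes $\eta$ from any other common eigenvector.

**Assumption 5.** If a unit vector $z\in\mathbb R^K$ satisfies $\Phi_rz=\lambda_rz$ for all $r$, then

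(a) $(\lambda_1,\dots,\lambda_q)\ne(\alpha_1,\dots,\alpha_q)$, and

(b) $|\omega^Tz|<\sigma$.

The two items address the two kinds of alternative in Proposition 1. Both hold if the $\Phi_r$ have no common eigenvector, which parallels Corollary 1. Item (b) also holds whenever the confounders linearly explain less than half of the covariate's variance.

Let $J\in\mathbb R^{qK\times2K}$ have block rows $[\Phi_r\ \ \alpha_rI_K]$. Since $\Phi_1=I_K$ and $\alpha_1=1$, Assumption 5(a) says that $J$ has full column rank. Define $\Xi$ to be the lower right $K\times K$ block of $(J^T\Sigma^{-1}J)^{-1}$.

**Algorithm 1.**

(a) *Estimate $\operatorname{im}[X\ C]$.* Let $P=P_X^\perp$ and $S=p^{-1}PY^TYP$. Obtain $S_0$ from $S$ by setting its $K_{\max}$ largest eigenvalues to zero, and let $\hat V=\sum_jn^{-1}\operatorname{tr}(B_jS_0)B_j$. Let $\hat U$ contain the orthonormal eigenvectors of $S-P\hat VP$ whose eigenvalues exceed $(n/p)^{1/4}+n^{-1/2}$. Set $\hat W=[X/\|X\|\ \ \hat U]$.

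(b) *Find a pilot estimate.* Define

$$\hat\rho(u)^2=\sum_r\|(I-uu^T)\hat W^TA_r\hat Wu\|^2,\qquad \hat x=\hat W^TX/\|X\|.$$

Let $\hat u$ minimize $\hat\rho(u)-n^{-1/4}(\hat x^Tu)^2$ over unit vectors, with its sign chosen so that $\hat x^T\hat u\ge0$. Set $\tilde\eta=n^{1/2}\hat W\hat u$ and $\tilde C=n^{1/2}\hat WQ_{\hat u}$.

(c) *Update once.* For each family $f$, let $\tilde h_f$ stack the vectors $\tilde C_f^TA_{r,f}\tilde\eta_f$ over $r$, where the subscript $f$ restricts to that family. Let $\tilde\xi=n^{-1}\sum_f\tilde h_f$ and $\tilde\Sigma=n^{-1}\sum_f\tilde h_f\tilde h_f^T$. Let $\tilde J$ have block rows $n^{-1}[\tilde C^TA_r\tilde C\ \ (\tilde\eta^TA_r\tilde\eta)I]$. Set

$$\begin{pmatrix}\hat s\\ \hat t\end{pmatrix}=(\tilde J^T\tilde\Sigma^{-1}\tilde J)^{-1}\tilde J^T\tilde\Sigma^{-1}\tilde\xi,\qquad \hat C=\tilde C-\tilde\eta\,\hat t^{\,T}.$$

(d) *Estimate the effect.* Let $\hat e=P_{\hat W}^\perp y_0$ and $\hat V_0=\sum_jn^{-1}(\hat e^TB_j\hat e)B_j$. Obtain $(\hat\beta_0,\hat\ell_0)$ by generalized least squares of $y_0$ on $\hat F=[X\ \hat C]$ with covariance $\hat V_0$. With $\hat\sigma=n^{-1}X^T\tilde\eta$, and $\hat\Xi$ computed from $\tilde J$ and $\tilde\Sigma$, set

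$$\hat{\mathcal V}=\big[(n^{-1}\hat F^T\hat V_0^{-1}\hat F)^{-1}\big]_{11}+\hat\sigma^{-2}\hat\ell_0^T\hat\Xi\hat\ell_0.$$

Step (c) is a generalized method of moments update (Hansen, 1982). The proof of Theorem 2 shows that all the inverses exist with probability tending to one. Let $\hat\beta_0^{\rm or}$ be the oracle generalized least squares estimator, which knows $C$ and $V_0$. Its asymptotic variance is $M_n/n$, where $M_n=[\{n^{-1}\mathbb E(F^TV_0^{-1}F)\}^{-1}]_{11}$.

**Theorem 2.** *Suppose Assumptions 1, 3, 4 and 5 hold. There is a vector $\tau$, depending on the data only through $(X,C)$, such that $n^{1/2}\tau\Rightarrow N(0,\Xi)$ and*

$$\hat\beta_0=\hat\beta_0^{\rm or}+\sigma^{-1}\ell_0^T\tau+o_P(n^{-1/2}). \tag{3}$$

*With $\mathcal V_n=M_n+\sigma^{-2}\ell_0^T\Xi\ell_0$, we have $\hat{\mathcal V}=\mathcal V_n+o_P(1)$ and*

$$(n/\hat{\mathcal V})^{1/2}(\hat\beta_0-\beta_0)\Rightarrow N(0,1).$$

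*If $q\ge3$, then also*

$$n\min_{v}(\tilde\xi-\tilde Jv)^T\tilde\Sigma^{-1}(\tilde\xi-\tilde Jv)\Rightarrow\chi^2_{(q-2)K}. \tag{4}$$

*All of these statements hold uniformly over $(\beta_0,\dots,\beta_p)\in\mathbb R^{p+1}$.*

Every unit may therefore be affected by the covariate, and $\beta$ may lie entirely in $\operatorname{im}(L)$. By (3), the estimator is equivalent to the oracle whenever $\|\ell_0\|\to0$. This includes units with $n^{-1/2}\ll\|\ell_0\|\ll1$, for which the unadjusted bias can far exceed the standard error. Relation (4) provides a test of the moment conditions.

### 3.3. The cost of leaving the effects unrestricted

We next ask whether the second term of $\mathcal V_n$ can be avoided. Suppose $\eta\sim N(0,V_\eta)$ and $\operatorname{vec}(C)\sim N(0,\Sigma_C)$ are independent. Define $C^*\in\mathbb R^{n\times K}$ by $\operatorname{vec}(C^*)=\Sigma_C^{-1}\operatorname{vec}(C)$, and let

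$$\mathcal P_n=n^{-1}\mathbb E(C^TV_\eta^{-1}C),\qquad \mathcal Q_n=n^{-1}\mathbb E(C^{*T}V_\eta C^*),$$

$$\mathcal V_n^*=M_n+\sigma^{-2}\ell_0^T(\mathcal Q_n-\mathcal P_n^{-1})^{-1}\ell_0. \tag{5}$$

**Theorem 3.** *Suppose the assumptions of Theorem 2 hold in this Gaussian model, and the eigenvalues of $V_\eta$ and $\Sigma_C$ lie in $[\kappa^{-1},\kappa]$.*

*(a) There is a smooth family of models, indexed by $\theta$ near $0\in\mathbb R^{3K+1}$, with the following properties. It equals the given model at $\theta=0$, varies only $\sigma$, $\omega$ and the $(\beta_g,\ell_g)$, and satisfies Assumption 1. For every sequence of estimators $\check\beta_0$,*

$$\lim_{a\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\theta\|\le an^{-1/2}}\frac{n\,\mathbb E_\theta\{\check\beta_0-\beta_0(\theta)\}^2}{\mathcal V_n^*}\ \ge\ 1.$$

*(b) If $\operatorname{span}\{A_1,\dots,A_q\}$ is closed under multiplication and contains $V_\eta$ and the $n\times n$ blocks of $\Sigma_C$, then $\mathcal V_n-\mathcal V_n^*\to0$.*

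Thus the oracle variance, which is available under sparsity, is not attainable over unrestricted effects unless $\|\ell_0\|\to0$. Under the condition in (b), Algorithm 1 attains the best possible variance without being told that the model is Gaussian.

## 4. Twin studies

Suppose the data consist of monozygotic and dizygotic pairs, in fixed positive proportions. Let $B_M$ and $B_D$ be the adjacency matrices of the two kinds of pair. Let the standardized confounders be Gaussian, with additive genetic covariance $\Psi_A$ and shared environmental covariance $\Psi_S$. The cross-twin covariances are then $\Psi_A+\Psi_S$ and $\Psi_A/2+\Psi_S$.

Under Assumption 2(a), Corollary 1 shows that the effects of every admissible scalar covariate are identified exactly when $\Psi_A$ and $\Psi_S$ share no eigenvector. For $K=2$, this means that they do not commute. One admissible covariate is the centered disease indicator from a liability threshold model, $1\{a^Tc_i+\zeta_i>a_0\}$, where $\zeta$ is a heritable Gaussian liability independent of $C$.

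The matrices $I_n$, $B_M$, $B_D$ and $B_M^2$ span a space that is closed under multiplication. They therefore give an efficient estimator in Theorem 3 when $\eta$ follows the same twin model.

The cost in (5) is simplest with one kind of pair and one confounder. Let $\phi$ and $\alpha$ be the within-pair correlations of $C$ and $\eta$, and let $A_2$ be the adjacency matrix. Assumption 5 then reads $\phi\neq\alpha$ and $|\omega|<\sigma$. We have $\mathcal P_n=(1-\alpha\phi)/(1-\alpha^2)$ and $\mathcal Q_n=(1-\alpha\phi)/(1-\phi^2)$, so

$$\mathcal V_n^*=M_n+\frac{\ell_0^2}{\sigma^2}\,\frac{(1-\phi^2)(1-\alpha\phi)}{(\phi-\alpha)^2}.$$

The cost vanishes as $\phi\to1$, where within-pair differences remove the confounder. It diverges as $\phi\to\alpha$, where identification is lost.

## 5. Discussion

We have shown that related samples can determine the part of the latent factors that is parallel to the covariate, which is the part that sparsity is normally used to determine. Whether they do so for every continuous covariate mechanism is decided by the silent subspaces of the confounders.

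Assumption 1 is substantive. It can fail if a relative's confounders influence the covariate directly, or if the factors are only proxies for a cause of the covariate. The test in (4) checks its moment implications, but need not detect every violation. Model (1) also excludes confounders that act on a single unit.

Our estimation theory is narrower than our identification theory. It covers one covariate and bounded families, and it needs Assumption 4(c). It is uniform in the effects, but not over sequences of models that approach a failure of Assumption 5. Root-$n$ estimation under the conditions of Theorem 1 alone remains open, and we have not studied finite sample performance.

## Supplementary Material

### S1. Proof of Lemma 1

For any $\Theta$, we have $Y=(\beta-L\Theta^T)X^T+L(C+X\Theta)^T+E$. Every point of the stated set is therefore in the identified set.

Conversely, let primes denote a competing model. Define

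$$\mathcal Y=\begin{pmatrix}X^T\\Y\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}I_d&0\\ \beta&L\end{pmatrix}.$$

For any symmetric $n\times n$ matrix $H$,

$$\mathbb E(\mathcal YH\mathcal Y^T)=\mathcal M\,\mathbb E(F^THF)\,\mathcal M^T+0\oplus D_H,\qquad D_H=\operatorname{diag}\{\operatorname{tr}(HV_g)\}. \tag{S1}$$

Take $H=I_n$. The Schur complement of the leading $d\times d$ block is $LGL^T+D_I$ for some $G\succ0$. Hence $LGL^T$ and $L'G'L'^T$ agree off the diagonal.

We now use the argument of Anderson and Rubin (1956). Fix $g$, and choose disjoint sets $\mathcal I_1,\mathcal I_2$ of $K$ rows, not containing $g$, on which $L$ is invertible. In both matrices, the submatrix with rows $\{g\}\cup\mathcal I_1$ and columns $\{g\}\cup\mathcal I_2$ is singular. The two submatrices can differ only in their $(g,g)$ entry, whose cofactor is non-zero. So these entries agree, and $D_I=D_I'$.

By (S1), $\operatorname{im}(\mathcal M)=\operatorname{im}(\mathcal M')$. It follows that $L=L'N$ for an invertible $N$, and that $\beta'=\beta-L\Theta^T$ for some $\Theta$.

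For general $H$, (S1) shows that the columns of $0\oplus(D_H-D_H')$ lie in $\operatorname{im}(\mathcal M)$. A non-zero $g$th diagonal entry would put the $g$th coordinate vector in $\operatorname{im}(L)$. This is impossible, because $L_{-g}$ has rank $K$. Hence $V_g=V_g'$ for all $g$.

Gaussian characteristic functions do not vanish, so $\mathcal MF^T$ and $\mathcal M'F'^T$ have the same law. Since $\mathcal M'$ has full column rank, $(X',C')$ has the law of $(X,(C+X\Theta)N^T)$. The invertible matrix $N$ does not affect Assumption 1, so $(X,C+X\Theta)$ satisfies it. ∎

### S2. Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** Suppose $\beta$ is not identified for some admissible covariate. By Lemma 1, there is a $\Theta\ne0$ such that $X$ and $C'=C+X\Theta$ satisfy Assumption 1. Let $T=\operatorname{im}(\Theta^T)$ and $\Pi=P_T^\perp$. Then $1\le\dim T\le d$ and $C'\Pi=C\Pi$.

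Fix $i$, and let $\varphi$ range over a countable class of bounded functions that determines probability laws. The pairs $(c_i,x_i)$ and $(c_i',x_i)$ generate the same $\sigma$-field. Applying Assumption 1 to both models gives measurable functions $m_\varphi$ and $m_\varphi'$ such that

$$m_\varphi(c_i)=\mathbb E\{\varphi(C_{-i}\Pi)\mid c_i,x_i\}=m'_\varphi(c_i+\Theta^Tx_i)\quad\text{almost surely},$$

where $m_\varphi(c)=\int\varphi\,d\mu_i(c)$.

By Assumption 2(b) and Fubini's theorem, there is a set $\mathcal X$ with $\nu_i(\mathcal X)=1$ such that, for all $x\in\mathcal X$ and all $\varphi$, we have $m_\varphi(c)=m'_\varphi(c+\Theta^Tx)$ for almost every $c$. For $x,x'\in\mathcal X$, it follows that

$$m_\varphi\{c+\Theta^T(x-x')\}=m'_\varphi(c+\Theta^Tx)=m_\varphi(c)\quad\text{for almost every }c.$$

Hence $\Theta^T(\mathcal X-\mathcal X)\subseteq H_i(T)$. The set $\mathcal X$ lies in no affine hyperplane, so $\mathcal X-\mathcal X$ spans $\mathbb R^d$. Thus $T$ is periodic, which proves (b).

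If the covariate is continuous, $\mathcal X$ has a Lebesgue null complement and so meets each of its translates. Then $\mathcal X-\mathcal X=\mathbb R^d$ and $T$ is silent. This proves sufficiency in (a).

For necessity, let $T$ be silent with $1\le\dim T\le d$. Choose $\Theta$ with $\operatorname{im}(\Theta^T)=T$. Its pseudoinverse satisfies $\Theta^+\Theta=P_T$. Set

$$X=\zeta-C\Theta^+,$$

where $\zeta$ has independent standard normal entries and is independent of $C$. This covariate is admissible and continuous, and $C'=C+X\Theta=C\Pi+\zeta\Theta$.

Now $C'_{-i}$ is a function of $(C_{-i}\Pi,\zeta_{-i})$. Since $T$ is silent, its conditional law given $(c_i,\zeta_i)$ depends only on $\Pi c_i=\Pi c_i'$. The pair $(x_i,c_i')$ is a function of $(c_i,\zeta_i)$, so $x_i$ is independent of $C'_{-i}$ given $c_i'$. By Lemma 1, the identified set contains $\beta-L\Theta^T\neq\beta$. ∎

**Proof of Corollary 1.** The law $\mu_i(c)$ is Gaussian, with means $P_T^\perp R_{i'i}c$ for $i'\ne i$ and a covariance that does not depend on $c$. Therefore $H_i(T)$ is the subspace $\{a\in T:R_{i'i}a\in T\text{ for all }i'\}$. Being silent, being periodic and being invariant under all the $R_{i'i}$ are thus equivalent. Part (a) follows from Theorem 1.

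In (b), linear independence implies that the $R_{i'i}$ with $i'\neq i$ span the same space as $\Psi_2,\dots,\Psi_b$. If $K\le d$, then $\mathbb R^K$ violates the condition. If $b\le2$, an eigenvector of $\Psi_2$ violates it, and any non-zero vector does so when $b=1$.

Let $b\ge3$. Almost every $\Psi_2$ has distinct eigenvalues, so its invariant subspaces are spanned by subsets of its eigenvectors. Given such a $\Psi_2$, almost every $\Psi_3$ has no zero entry in that eigenbasis. The only non-zero common invariant subspace is then $\mathbb R^K$, whose dimension exceeds $d$ when $K>d$. ∎

**Proof of Proposition 1.** Let $v=(\sigma,\omega^T)^T$, so that $x_i=v^Tw_i$. The coordinates of $c_i'=c_i+\Theta^Tx_i$ are linear forms in $w_i$, and their coefficient vectors span a hyperplane $u^\perp$ that does not contain $v$. This is a bijection between values of $\Theta$ and such hyperplanes, with $\Theta^T=-z/(v^Tu)$ for $u=(u_0,z^T)^T$.

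For unit $u$, the residual from regressing $x_i$ on $c_i'$ is $(v^Tu)\,u^Tw_i$. By normality, Assumption 1 holds for $C'$ if and only if $Q_u^T\operatorname{Cov}(w_{i'},w_i)u=0$ for all $i'\neq i$. This says that $u$ is a common eigenvector of these covariance matrices. Applying it with $\Theta=0$, for both orders of $i$ and $i'$, shows that the matrices are block diagonal. Lemma 1 completes the proof. ∎

### S3. Proof of Lemma 2 and the accuracy of step (a)

**Proof of Lemma 2.** The case $i'=i$ is part of (2). For $i'\ne i$, Assumption 1 gives

$$\mathbb E(c_{i'}\eta_i)=\mathbb E\{\mathbb E(c_{i'}\mid c_i)\,\mathbb E(\eta_i\mid c_i)\}.$$

Under the first option in Assumption 4(c), $\mathbb E(\eta_i\mid c_i)=0$. Under the second, the right side is a matrix multiple of $\mathbb E(c_i\eta_i)=0$. ∎

Let $W=n^{-1/2}[\eta\ C]$. By Lemma 2, Assumption 4 and Chebyshev's inequality,

$$W^TW=I+O_P(n^{-1/2}),\qquad W^TA_rW=\alpha_{r,n}\oplus\Phi_{r,n}+O_P(n^{-1/2}). \tag{S2}$$

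Consider a matrix $Z$ with $n$ rows and a fixed number of columns that is a function of $(X,C,Y)$. We call it *negligible* if $\|Z\|=o_P(n^{-1/4})$, and $z^TZ=o_P(n^{-1/2})$ for every $(X,C)$-measurable vector $z$ with $\|z\|=O_P(1)$. Sums and right multiplication by $O_P(1)$ functions of $(X,C,Y)$ preserve negligibility. The symbol $Z$ may denote different negligible matrices in different lines.

The next lemma plays the role of Theorem 1 and Corollary S1 of McKennan and Nicolae (2018). We prove it for the estimator in step (a).

**Lemma S1.** *Under Assumptions 3 and 4(a), $\hat U$ has $K$ columns with probability tending to one. There is an orthogonal matrix $O$ such that $\hat WO=W(I+\Gamma)+Z$, where $\Gamma=O_P(n^{-1/2})$ and $Z$ is negligible.*

**Proof.** Write the singular value decomposition $p^{-1/2}LC^TP=U_LDU^T$, where $D$ is $K\times K$. Since $n^{-1}C^TPC$ converges in probability to $I-\omega\omega^T/(\sigma^2+\|\omega\|^2)\succ0$, we have $\|D^{-1}\|=O_P(\gamma^{-1/2})$.

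Let $G=p^{-1/2}EP$, $\bar V=p^{-1}\sum_{g\ge1}V_g$ and $\Delta=G^TG-P\bar VP$. For any $(X,C)$-measurable unit vector $z$ and matrix $H$,

$$\begin{gathered}\|\Delta\|=O_P\{(n/p)^{1/2}\},\qquad \operatorname{tr}(H\Delta)=O_P(p^{-1/2}\|H\|_F),\\ \|G^TU_L\|=O_P\{(n/p)^{1/2}\},\qquad z^TG^TU_L=O_P(p^{-1/2}).\end{gathered} \tag{S3}$$

The last three bounds follow from Gaussian second moments, conditional on $(X,C)$. For the first, $z^T\Delta z$ is conditionally an average of $p$ independent centered variables with bounded sub-exponential norms. Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^n$, give the bound because $n\le p$ for large $n$.

*The variance estimate.* By Weyl's inequality for singular values, $\|S_0\|\le\|G\|^2=O_P(1)$. The matrix $S_0-G^TG$ has rank at most $K_{\max}+2K$, and $P\bar VP-\bar V$ has rank at most two. Therefore $S_0-\bar V-\Delta$ has bounded rank and norm $O_P(1)$. By (S3),

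$$n^{-1}\operatorname{tr}\{B_j(S_0-\bar V)\}=O_P\{n^{-1}+(np)^{-1/2}\}.$$

Since $\bar V=\sum_jn^{-1}\operatorname{tr}(B_j\bar V)B_j$, we obtain $\|\hat V-\bar V\|=O_P(n^{-1})$.

*The eigenvalues.* Let $\tilde U=U+G^TU_LD^{-1}$. Expanding $S$ gives

$$S-P\hat VP=\tilde UD^2\tilde U^T+N,\qquad N=\Delta-G^TU_LU_L^TG+P(\bar V-\hat V)P.$$

Put $\epsilon=(n/p)^{1/2}+n^{-1}$ and $\delta=\{n/(p\gamma)\}^{1/2}+n^{-1}$. Assumption 3(c) gives $\epsilon\to0$, $\epsilon/\gamma=O(\delta)$ and $\delta^2=o(n^{-1/2})$. By (S3),

$$\|N\|=O_P(\epsilon),\qquad z^TNU=O_P(p^{-1/2}+n^{-1}),\qquad\|\tilde U-U\|=O_P(\delta).$$

By Weyl's inequality, the top $K$ eigenvalues of $S-P\hat VP$ exceed a constant multiple of $\gamma$ with probability tending to one, and the rest are $O_P(\epsilon)$. The threshold in step (a) tends to zero and is at least $\epsilon^{1/2}$. It therefore selects exactly $K$ eigenvectors with probability tending to one.

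*The eigenvectors.* Let $\Lambda$ be the diagonal matrix of selected eigenvalues, and let $H_0=D^2\tilde U^T\hat U\Lambda^{-1}$. The eigenvector equation reads $\hat U=\tilde UH_0+N\hat U\Lambda^{-1}$. Its last term is $O_P(\delta)$ and $\tilde U^T\tilde U=I+o_P(1)$, so $H_0=O_P(1)$. Hence $Z_0=\hat U-UH_0$ is $O_P(\delta)$. Further,

$$z^TZ_0=z^TG^TU_LD^{-1}H_0+z^TNUH_0\Lambda^{-1}+z^TNZ_0\Lambda^{-1}=O_P(p^{-1/2}+n^{-1}+\delta^2).$$

This is $o_P(n^{-1/2})$, so $Z_0$ is negligible.

The columns of $[X/\|X\|\ \ UH_0]$ lie in $\operatorname{im}(W)$. So $\hat W=WH_1+[0\ Z_0]$ with $H_1=O_P(1)$. From $\hat W^T\hat W=I$ and $W^TW=I+O_P(n^{-1/2})$, we get $H_1^TH_1=I+O_P(n^{-1/2})$. Take $O^T$ to be the orthogonal polar factor of $H_1$. ∎

### S4. Proof of Theorem 2

The matrix $YP$ does not depend on $\beta_1,\dots,\beta_p$. Adding a multiple of $X$ to $y_0$ adds the same multiple to $\hat\beta_0$ and changes nothing else. This gives uniformity in the effects.

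Rotating the columns of $\hat W$ or of $Q_{\hat u}$ does not change $\hat\beta_0$, $\hat{\mathcal V}$ or the statistic in (4). We may therefore take $O=I$ in Lemma S1.

*Step 1: the pilot is consistent.* By Lemma S1 and (S2),

$$\hat W^TA_r\hat W=\alpha_{r,n}\oplus\Phi_{r,n}+O_P(n^{-1/2}). \tag{S4}$$

The unit vector $\hat x$ converges in probability to $\bar x=(\sigma,\omega^T)^T/(\sigma^2+\|\omega\|^2)^{1/2}$. Define $\rho$ in the same way as $\hat\rho$, using the matrices $\alpha_r\oplus\Phi_r$. Then $\sup_u|\hat\rho(u)-\rho(u)|=o_P(1)$.

For $u_*=(1,0,\dots,0)^T$, (S4) gives $\hat\rho(u_*)=O_P(n^{-1/2})$. Since $\hat u$ is a minimizer,

$$0\le\hat\rho(\hat u)\le O_P(n^{-1/2})+n^{-1/4}\{(\hat x^T\hat u)^2-(\hat x^Tu_*)^2\}. \tag{S5}$$

Thus $\rho(\hat u)=o_P(1)$ and $(\bar x^T\hat u)^2\ge(\bar x^Tu_*)^2-o_P(1)$.

Suppose a unit vector $u=(u_0,z^T)^T$ has $\rho(u)=0$, so that it is a common eigenvector of the $\alpha_r\oplus\Phi_r$. If $u_0\ne0$, its eigenvalues are the $\alpha_r$, and $z=0$ by Assumption 5(a). If $u_0=0$, then $(\bar x^Tu)^2<(\bar x^Tu_*)^2$ by Assumption 5(b). Compactness of the sphere and the sign convention now give $\hat u=u_*+o_P(1)$.

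*Step 2: the pilot's rate.* Write $\hat u=(\hat u_0,\hat z^T)^T$. By (S4), the last $K$ coordinates of $(I-\hat u\hat u^T)\hat W^TA_r\hat W\hat u$ are

$$\{\Phi_r-\alpha_rI+o_P(1)\}\hat z+O_P(n^{-1/2}).$$

By Assumption 5(a), there is a constant $a>0$ such that $\hat\rho(\hat u)\ge\{a-o_P(1)\}\|\hat z\|-O_P(n^{-1/2})$. When $\hat u_0\geq0$, the expression in braces in (S5) is at most $2\|\hat u-u_*\|\le3\|\hat z\|$. Combining the two bounds gives $\hat z=O_P(n^{-1/2})$.

Choose $Q_{\hat u}$ so that $[\hat u\ Q_{\hat u}]=I+O_P(n^{-1/2})$. Then

$$n^{-1/2}[\tilde\eta\ \tilde C]=W(I+\Gamma)+Z,\qquad \Gamma=\begin{pmatrix}\Gamma_{11}&t^T\\ s&\Gamma_{22}\end{pmatrix}=O_P(n^{-1/2}). \tag{S6}$$

*Step 3: the update.* By (S6), $\tilde\xi_r$ is the lower left block of $(I+\Gamma)^TW^TA_rW(I+\Gamma)$, up to $o_P(n^{-1/2})$. Using (S2), this equals $\xi_r+\Phi_rs+\alpha_rt+o_P(n^{-1/2})$. Hence

$$\tilde\xi=\xi+J\begin{pmatrix}s\\t\end{pmatrix}+o_P(n^{-1/2}),\qquad \tilde J=J+o_P(1). \tag{S7}$$

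Define $h_f$ in the same way as $\tilde h_f$, using $(\eta,C)$. The $h_f$ are independent, have mean zero by Lemma 2, and have bounded third moments. Therefore $n^{1/2}\xi\Rightarrow N(0,\Sigma)$ and $n^{-1}\sum_fh_fh_f^T=\Sigma+o_P(1)$.

Let $\mathcal E=[\tilde\eta\ \tilde C]-[\eta\ C]$. By (S6),

$$n^{-1}\sum_f\|\mathcal E_f\|^4\le O_P(\|\Gamma\|^4)+8n\|Z\|_F^4=o_P(1).$$

Also, $\|\tilde h_f-h_f\|$ is at most a constant times $\|\mathcal E_f\|(\|[\eta_f\ C_f]\|+\|\mathcal E_f\|)$. The Cauchy–Schwarz inequality gives $n^{-1}\sum_f\|\tilde h_f-h_f\|^2=o_P(1)$, and so $\tilde\Sigma=\Sigma+o_P(1)$.

Let $\tau$ be the last $K$ coordinates of $(J^T\Sigma^{-1}J)^{-1}J^T\Sigma^{-1}\xi$. Then $n^{1/2}\tau\Rightarrow N(0,\Xi)$, and (S7) gives $\hat t=t+\tau+o_P(n^{-1/2})$. It also shows that the statistic in (4) equals $n\|P^\perp_{\Sigma^{-1/2}J}\Sigma^{-1/2}\xi\|^2+o_P(1)$. The projection has rank $(q-2)K$, which proves (4).

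By (S6),

$$\hat C=C\{I+O_P(n^{-1/2})\}-\eta\{\tau+o_P(n^{-1/2})\}^T+n^{1/2}Z.$$

Substitute $\eta=(X-C\omega)/\sigma$. For some $H=I+O_P(n^{-1/2})$ and $\tau'=\tau+o_P(n^{-1/2})$, we obtain

$$\hat CH=C^\circ-\sigma^{-1}X\tau'^T,\qquad C^\circ=C+n^{1/2}Z. \tag{S8}$$

*Step 4: generalized least squares.* Let $F^\circ=[X\ C^\circ]$. Its image is $\operatorname{im}(\hat W)$ with probability tending to one, and

$$y_0=X\beta_0+C^\circ\ell_0+e_0-n^{1/2}Z\ell_0.$$

Since $e_0$ is independent of $(X,C,Y)$, we have $\|P_{\hat W}e_0\|=O_P(1)$. Hence $\|\hat e-e_0\|=o_P(n^{1/4})$. Also, $n^{-1}e_0^TB_je_0=v_{0j}+O_P(n^{-1/2})$. The errors $\varepsilon_j=n^{-1}\hat e^TB_j\hat e-v_{0j}$ are therefore $o_P(n^{-1/4})$, and

$$\hat V_0^{-1}=V_0^{-1}-\sum_j\varepsilon_jV_0^{-1}B_jV_0^{-1}+o_P(n^{-1/2}).$$

For any non-random $A$ with bounded norm, independence and negligibility give

$$n^{-1}F^TAe_0=O_P(n^{-1/2}),\qquad n^{-1/2}Z^TAe_0=o_P(n^{-1/2}),\qquad n^{-1/2}F^{\circ T}AZ=o_P(n^{-1/2}).$$

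Applying these bounds to each term in the expansion of $\hat V_0^{-1}$ yields

$$n^{-1}F^{\circ T}\hat V_0^{-1}(e_0-n^{1/2}Z\ell_0)=n^{-1}F^TV_0^{-1}e_0+o_P(n^{-1/2}).$$

Further, $n^{-1}F^{\circ T}\hat V_0^{-1}F^\circ=n^{-1}F^TV_0^{-1}F+o_P(1)$, and this matrix has an $O_P(1)$ inverse. The coefficients $(\beta^\circ,\ell^\circ)$ from regressing $y_0$ on $F^\circ$ thus satisfy $\beta^\circ=\hat\beta_0^{\rm or}+o_P(n^{-1/2})$ and $\ell^\circ=\ell_0+O_P(n^{-1/2})$. By (S8), $\hat\beta_0=\beta^\circ+\sigma^{-1}\tau'^T\ell^\circ$ and $\hat\ell_0=H\ell^\circ$. This proves (3).

*Step 5: the limit.* The families are independent, centered and have bounded fourth moments. Each entry of $n^{-1}F^TV_0^{-1}F$ therefore has variance $O(n^{-2}\|V_0^{-1}\|_F^2)=O(n^{-1})$.

Given $(X,C)$, the variable $n^{1/2}(\hat\beta_0^{\rm or}-\beta_0)$ is thus centered normal with variance $M_n+o_P(1)$, while $\tau$ is fixed. The sequence $M_n$ is bounded away from zero and infinity. Along any subsequence on which $M_n$ and $\ell_0$ converge, conditioning in the characteristic function shows that $n^{1/2}(\hat\beta_0^{\rm or}-\beta_0)$ and $n^{1/2}\tau$ have independent normal limits. Hence $(n/\mathcal V_n)^{1/2}(\hat\beta_0-\beta_0)\Rightarrow N(0,1)$.

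Finally, $n^{-1/2}\|\hat F-F\|$, $\hat V_0-V_0$, $\hat\sigma-\sigma$, $\hat\ell_0-\ell_0$ and $\hat\Xi-\Xi$ are all $o_P(1)$. So $\hat{\mathcal V}=\mathcal V_n+o_P(1)$. ∎

### S5. Proof of Theorem 3

*The family of models.* Let $\theta=(s,t,z_1,z_2)$, where $s,t,z_2\in\mathbb R^K$ and $z_1\in\mathbb R$. Keep the laws of $\eta$, $C$ and the $e_g$ fixed, and define

$$\eta^s=\eta+Cs,\qquad C^t=C+\eta t^T,\qquad X=\sigma\eta^s+C^t\omega,$$

$$y_g=X\beta_g+C^t\ell_g+e_g\quad(g\ge1),\qquad y_0=X(\beta_0+z_1)+C^t(\ell_0+z_2)+e_0.$$

Then $X=C(\omega+\sigma s)+(\sigma+t^T\omega)\eta$, so Assumption 1 holds with confounders $C$. Solving this equation for $\eta$ and substituting into $C^t$ puts the model in the form (1), with

$$\beta_0(\theta)=\beta_0+z_1+\frac{t^T(\ell_0+z_2)}{\sigma+t^T\omega},\qquad \nabla\beta_0(0)=(0,\ \ell_0/\sigma,\ 1,\ 0).$$

The observed data are obtained from $(\eta^s,C^t,y_0,e_1,\dots,e_p)$ by a map that does not depend on $\theta$. It suffices to prove the lower bound when this larger vector is observed. Its components $e_1,\dots,e_p$ carry no information about $\theta$.

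*The information.* The map $(\eta,C)\mapsto(\eta^s,C^t)$ has determinant $(1-t^Ts)^n$, whose gradient vanishes at zero. The scores for $s$, $t$ and $(z_1,z_2)$ at $\theta=0$ are therefore

$$C^TV_\eta^{-1}\eta,\qquad C^{*T}\eta,\qquad F^TV_0^{-1}e_0.$$

The third is uncorrelated with the first two, which we stack as $\mathcal S$. The columns of $C^*$ and $C$ satisfy $\mathbb E(C^*_{\cdot l}C_{\cdot k}^T)=1\{k=l\}I_n$. The information at zero is thus $n\mathcal I_n$, where

$$\mathcal I_n=\mathcal J_n\oplus n^{-1}\mathbb E(F^TV_0^{-1}F),\qquad \mathcal J_n=\begin{pmatrix}\mathcal P_n&I_K\\ I_K&\mathcal Q_n\end{pmatrix}.$$

The same identity gives

$$\mathbb E(\xi_r\mathcal S^T)=n^{-1}\big[\mathbb E(C^TA_rC)\ \ \operatorname{tr}(A_rV_\eta)I_K\big]=[\Phi_{r,n}\ \ \alpha_{r,n}I_K].$$

Let $J_n$ have these block rows, so that $J_n\to J$. Projecting $\mathcal S$ linearly onto $\xi$ shows that

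$$\mathcal J_n\succeq J_n^T\Sigma_n^{-1}J_n, \tag{S9}$$

with equality if $\mathcal S$ is a linear function of $\xi$. In particular, $\mathcal I_n$ and its inverse are bounded for large $n$. The lower right block of $\mathcal J_n^{-1}$ is $(\mathcal Q_n-\mathcal P_n^{-1})^{-1}$, so $\nabla\beta_0(0)^T\mathcal I_n^{-1}\nabla\beta_0(0)=\mathcal V_n^*$.

*Part (a).* The vector $(\eta^s,C^t,y_0)$ is centered Gaussian, with some covariance $\Omega(\theta)$. Subtracting $X\beta_0$ from $y_0$ is an invertible transformation that does not depend on $\theta$, so we may compute the information with $\beta_0=0$. Near zero, the matrix $\Omega$, its inverse and its first two derivatives are then bounded in operator norm, uniformly in $n$. The information divided by $n$ has entries $(2n)^{-1}\operatorname{tr}(\Omega^{-1}\partial_k\Omega\,\Omega^{-1}\partial_l\Omega)$. It is therefore Lipschitz in $\theta$, uniformly in $n$, and so is $\nabla\beta_0(\theta)$.

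We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth one-parameter model with information $I(v)$ and a smooth target $\psi(v)$. Let $\pi$ be a smooth prior density on a compact interval that vanishes at the endpoints. Then every estimator satisfies

$$\int\mathbb E_v\{\check\psi-\psi(v)\}^2\pi(v)\,dv\ \ge\ \frac{(\int\psi'\pi)^2}{\int I\pi+\int\pi'^2/\pi}.$$

Apply this along $\theta=vh$, where $h=\mathcal I_n^{-1}\nabla\beta_0(0)$. Use a squared cosine prior on $|v|\le a/(n^{1/2}\|h\|)$, for which $\int\pi'^2/\pi\le10n\|h\|^2/a^2$. This gives

$$\sup_{\|\theta\|\le an^{-1/2}}n\,\mathbb E_\theta\{\check\beta_0-\beta_0(\theta)\}^2\ \ge\ \frac{\{\mathcal V_n^*+o(1)\}^2}{\mathcal V_n^*+o(1)+10\|h\|^2/a^2}.$$

Since $\|h\|$ is bounded and $\mathcal V_n^*$ is bounded away from zero, part (a) follows.

*Part (b).* Let $\mathcal A=\operatorname{span}\{A_1,\dots,A_q\}$. The inverse of a matrix is a polynomial in that matrix. Since $\mathcal A$ contains $I_n$ and is closed under multiplication, it contains $V_\eta^{-1}$ and every block $(\Sigma_C^{-1})_{kl}$.

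The coordinates of $\mathcal S$ are $C_{\cdot k}^TV_\eta^{-1}\eta$ and $\sum_kC_{\cdot k}^T(\Sigma_C^{-1})_{kl}\eta$. They are therefore linear functions of $\xi$, and (S9) is an equality. Hence $(\mathcal Q_n-\mathcal P_n^{-1})^{-1}\to\Xi$, and $\mathcal V_n-\mathcal V_n^*\to0$. ∎
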